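# Signed Reaction Terms: Prior-Free Bias Bounds for Diffusion Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Porteous et al. (2026) express the bias of a guided diffusion sampler as a Feynman–Kac average of a reaction term. We ask when this term has a sign. First, we consider guidance computed from the conditional law of the measured signal. Under-sampling is bounded uniformly over all priors with a given measured marginal if and only if the reaction term is always nonnegative, which holds if and only if the guidance weight is concave in that law. Over-sampling corresponds in the same way to convexity. For Gaussian measurements, DPS fails on both sides. STSL becomes convex at a sharp strength, where it is the extremal two-moment rule. Evaluating the denoiser at a self-consistently shifted input gives a concave rule.

Second, combining this shift with an STSL-type potential leaves a reaction term made only of third and fourth cumulants. For a class of priors that includes mixtures with exponentially many modes, the output density is within a factor $e^{O(m^2/d)}$ of the posterior for $m$ delocalized measurements in dimension $d$. This holds at every point, for every observation and every noise level, and the rate is sharp. On the same class, the worst-case total variation error of DPS, STSL and Gaussian moment matching tends to one.

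## 1 Introduction

Diffusion Posterior Sampling (DPS) (Chung et al., 2023) steers a pretrained diffusion model by evaluating a reward at the denoised estimate. Its output is not the posterior. Porteous et al. (2026) show that the density ratio between the two is an average, along noising paths, of the exponential of an integrated *reaction term*. They read the STSL sampler (Rout et al., 2024) as an attempt to flatten that term, and ask for computable guidance that makes it small.

Their identity does not by itself bound the bias. For a Gaussian measurement $y=Ax+\text{noise}$ with precision $\alpha$, the DPS reaction term is a difference of two squares. In the notation of Section 2,

$$c^{\rm DPS}=\frac{\alpha}{2}\|A\Sigma\|_F^2-\frac{\alpha^2}{2}\big|\Sigma A^\top(A\hat x-y)\big|^2, \tag{1}$$

where $\hat x$ and $\Sigma$ are the denoising mean and covariance. Which square dominates along a path depends on the prior, about which little is known in practice. If only one were present, a one-sided bound would need no such knowledge.

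> **Question.** Which guidance rules have a reaction term of one sign for every prior? Is a sign necessary for a prior-free bound on the bias?

**Contributions.**

**(i) A sign is necessary and sufficient.** Theorem 1 identifies bounded under-sampling, a nonnegative reaction term and concavity of the rule. The mirror statement holds for over-sampling.

**(ii) Both signs are attained by computable rules.** STSL at the right strength has a nonpositive reaction term (Theorem 2). An implicit form of guidance has a nonnegative one for every concave reward (Theorem 3).

**(iii) Together, the two corrections nearly remove the bias.** Theorem 4 bounds the log-density ratio by the sum of the squared leverage scores of $A$, uniformly in $x$, $y$ and $\alpha$. Proposition 1 shows that this is sharp and that the standard rules have no such guarantee.

## 2 Background and Related Work

**Score-based models.** Let $\rho_*$ be a prior on $\mathbb R^d$ with all exponential moments finite. We use the coordinates of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). For the Ornstein–Uhlenbeck noising process $X_t$, put $s=1/(e^{2t}-1)$ and $\theta_s=X_t/(e^t-e^{-t})$. Then $\theta_s=sX+B_s$, with $X\sim\rho_*$ and an independent Brownian motion $B$. Call this path law $\mathbb P$. Given the path up to time $s$, with $\theta_s=\theta$, the law of $X$ is

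$$\rho_{s,\theta}(dx)=e^{\theta\cdot x-s|x|^2/2-\Lambda_s(\theta)}\rho_*(dx).$$

Its cumulants are the denoiser $\hat x=\nabla\Lambda$, the covariance $\Sigma=D^2\Lambda$, and $\kappa_j=D^j\Lambda$. Under $\mathbb P$ we have $d\theta=\hat x\,ds+dW$, with generator $\mathcal L=\partial_s+\hat x\cdot\nabla+\frac12\Delta$. Conditional expectations of functions of $X$ are annihilated by $\mathcal L$, and

$$\partial_s\Lambda+\tfrac12\Delta\Lambda+\tfrac12|\nabla\Lambda|^2=0,\qquad \mathcal L\hat x=0,\qquad \mathcal L\Sigma=-\Sigma^2. \tag{2}$$

**Posterior sampling.** Given $A\in\mathbb R^{m\times d}$ and a smooth reward $R$ on $\mathbb R^m$, the target is $\mu=e^{R(Ax)}\rho_*/Z$, with $Z<\infty$. A *Gaussian measurement* means $R(z)=-\frac\alpha2|z-y|^2$.

A *surrogate* is a positive smooth function $h_s(\theta)$ such that $h_s(\theta_s)\to e^{R(AX)}$ $\mathbb P$-almost surely. Write $h_0=h_0(0)$. Its sampler is

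$$d\theta_s=(\hat x_s+\nabla\log h_s)(\theta_s)\,ds+dW_s,\qquad \theta_0=0. \tag{3}$$

Let $\nu$ be the law of the output $\lim\theta_s/s$. It is a sub-probability measure if the limit can fail to exist.

**Feynman–Kac formulas.** The reaction term of $h$ is

$$c=-\frac{\mathcal Lh}{h}=-\Big(\partial_s\Phi+\tfrac12\Delta\Phi+\tfrac12|\nabla\Phi|^2\Big),\qquad \Phi=\Lambda+\log h. \tag{4}$$

This is the term of Porteous et al. in the clock $s$, without their spatially constant normalizer. The next lemma is the infinite-horizon form of their formula. Appendix A proves it.

**Lemma 1.** *Let $\underline c,\overline c$ be integrable functions of $s$ alone. In (ii) and (iii), assume that $h_s(\theta_s)$ is uniformly integrable under $\mathbb P$.*

*(i) If $c\ge\underline c$, then $\nu\ge (Z/h_0)\,e^{\int\underline c}\,\mu$.*

*(ii) If $c\le\overline c$, then $\nu$ is a probability measure and*

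$$\frac{d\nu}{d\mu}(x)=\frac Z{h_0}\,\mathbb E\exp\int_0^\infty c_s(sx+B_s)\,ds. \tag{5}$$

*(iii) If $c\ge\underline c$ and (3) is killed at rate $c-\underline c$, then it survives with probability $(Z/h_0)e^{\int\underline c}$. Conditionally on survival, its output has law exactly $\mu$.*

**Related work.** Posterior sampling is intractable in general (Gupta et al., 2024). Provable methods typically add a Markov chain stage and conditions on the prior or the noise level (Bruna and Han, 2024; Xun et al., 2025). Williams et al. (2026) use Langevin correctors along the DPS path.

Among single-trajectory rules, Gaussian moment matching (TMPD; Boys et al., 2024) is exact for Gaussian priors. So is the reward damping of Dandapanthula and Boffi (2026) in the isotropic case. Moitra et al. (2026) sample linear rewards exactly by shifting the input of the denoiser, and our implicit rule makes their shift adaptive. Mammadov et al. (2026) express the exact posterior score through a shifted denoiser for anisotropic noise, whereas we need only the isotropic one. Kim et al. (2026) bound Feynman–Kac weight rates on one side for compositions of diffusion models.

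Several tools are borrowed from other areas. Differential inequalities are a standard way to control importance samplers (Dupuis and Wang, 2007; Blanchet and Glynn, 2008), and convexity fixes the sign of a hedging error in El Karoui et al. (1998). Exact simulation by killing follows Beskos and Roberts (2005). Adaptive tilting of conditioned random walks appears in Broniatowski and Caron (2014). The surrogate of Section 5 is the saddlepoint approximation of Daniels (1954), applied to $\rho_{s,\theta}$. Katsevich (2025) studies its high-dimensional accuracy for densities of independent sums. Our results concern the output law of the diffusion that it guides.

## 3 The Sign of the Reaction Term

A *rule* is a positive function $H$ on the finitely supported probability measures on $\mathbb R^m$, with $H(\delta_z)=e^{R(z)}$. We require it to be smooth on the closed simplex of measures carried by any finite set. It defines the surrogate $h_s(\theta)=H(A_\#\rho_{s,\theta})$. If $\eta$ has mean $\bar z$ and covariance $C$, the basic examples are

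$$H^{\rm Doob}(\eta)=\int e^R\,d\eta,\qquad H^{\rm DPS}(\eta)=e^{R(\bar z)},\qquad H^{\rm STSL}_\vartheta(\eta)=e^{R(\bar z)-\frac\vartheta2\operatorname{tr}C}.$$

An *instance* is a triple $(d,A,\rho_*)$ with $\rho_*$ finitely supported. Its *marginal* is $\eta=A_\#\rho_*$.

**Theorem 1.** *For a rule $H$, the following are equivalent.*

*(a) $H$ is concave.*

*(b) $c\ge0$ on every instance.*

*(c) $\nu\ge\frac{Z}{H(\eta)}\mu$ on every instance.*

*(d) For each $\eta$ there is $k(\eta)\in(0,\infty)$ such that $\nu\ge k(\eta)\mu$ on every instance with marginal $\eta$.*

*The equivalence also holds with "convex" in (a) and the inequalities in (b)–(d) reversed.*

The proof is in Appendix B.

**Discussion of Theorem 1.** The main implication is (d)⇒(a). If $H$ is not concave, we add one unmeasured coordinate and construct a rare event that is independent of $AX$. Conditioning on the measurement leaves its probability unchanged, but the sampler suppresses it by an arbitrarily large factor. The reason is that noising paths from this event cross a decision boundary of the denoiser many times, collecting reaction of the same sign at each crossing.

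A rule with bounds on both sides is affine, so it is the Doob rule. A positive concave function on $\mathbb R^m$ is constant, so DPS can under-sample without bound for *every* nonconstant reward. It can also over-sample without bound unless $e^R$ is convex.

## 4 Two Signed Surrogates

The sampling bounds in this section hold for all priors of Section 2.

**STSL.** For $A=I$, the rule $H_\vartheta^{\rm STSL}$ adds the drift $-\vartheta\nabla\operatorname{tr}\Sigma$ considered by Porteous et al. For general $A$ it penalizes only the measured covariance.

**Theorem 2.** *Let $\vartheta>0$.*

*(i) $H^{\rm STSL}_\vartheta$ is convex if and only if $D^2R\succeq-\vartheta I$ everywhere.*

*(ii) In that case $c\le0$ for every prior, and*

$$\frac{d\nu}{d\rho_*}(x)\le\exp\Big(R(Ax)-R(\mathbb E AX)+\frac\vartheta2\operatorname{tr}\operatorname{Cov}(AX)\Big).$$

*(iii) For a Gaussian measurement, every convex rule that depends only on $(\bar z,C)$ satisfies $H\le H^{\rm STSL}_\alpha$.*

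For a Gaussian measurement, $\vartheta=\alpha$ is therefore the exact threshold for bounded over-sampling. It also gives the best constant $Z/H(\eta)$ among convex two-moment rules. At this strength $h=\exp\mathbb E[R(AX)\mid\theta_s]$, which is the one-particle plug-in rule of Dandapanthula and Boffi (2026).

**Implicit guidance.** Let $R$ be concave. Each tangent plane $\psi_z(x)=R(z)+\nabla R(z)\cdot(Ax-z)$ lies above $R(Ax)$. Define

$$g^z_s(\theta)=\int e^{\psi_z}\,d\rho_{s,\theta},\qquad h^{\rm imp}=\inf_z g^z.$$

This is a Chernoff bound on the Doob weight. As an infimum of affine functionals, it is a concave rule.

**Theorem 3.** *Let $R$ be concave.*

*(i) The equation*

$$\xi=\theta+A^\top\nabla R\big(A\hat x_s(\xi)\big) \tag{6}$$

*has a unique solution $\xi=\xi_s(\theta)$, and the sampler of $h^{\rm imp}$ is $d\theta=\hat x_s(\xi)\,ds+dW$.*

*(ii) Put $\Sigma=\Sigma_s(\xi)$, $S=-A^\top D^2R(A\hat x_s(\xi))A$ and $G=(I+S\Sigma)^{-1}S$. Then*

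$$c^{\rm imp}=\tfrac12\operatorname{tr}(\Sigma G\Sigma)\ge0, \tag{7}$$

*so $\nu\ge(Z/h_0)\mu$ for every prior. The Jacobian of the drift lies between $0$ and $\Sigma$.*

*(iii) Suppose the measurement is Gaussian and $\rho_*=e^{-V}dx$ with $0\prec k_-I\preceq D^2V\preceq k_+I$. Then for all $d,A,y,\alpha$,*

$$\Big|\log\frac{d\nu}{d\mu}\Big|\le\frac m2\log\frac{k_+}{k_-}.$$

Theorems 2 and 3 are proved in Appendix C.

**Discussion of Theorem 3.** The residual term of (1) is absent from (7). The sampler is exact for linear rewards with any prior, and for Gaussian measurements with Gaussian priors. Its drift has a Lipschitz constant no larger than that of the denoiser, whatever the value of $\alpha$.

The backward-Euler update of Porteous et al. changes how the DPS equation is integrated, whereas (6) changes the equation itself. For a Gaussian measurement, solving (6) means minimizing the strongly convex function

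$$\lambda\mapsto\Lambda_s(\theta+A^\top\lambda)-\lambda\cdot y+|\lambda|^2/(2\alpha)$$

on $\mathbb R^m$. Each gradient costs one denoiser call and no Jacobian.

**Remark 1 (Early stopping).** The lower bound in (ii) survives if (6) is solved only at times $0=s_0<\dots<s_n$. Let $z_k$ minimize $g^z$ at time $s_k$, and guide with $g^{z_k}$ until $s_{k+1}$, where $s_{n+1}=\infty$. The path density with respect to $\mathbb P$ is $\prod_k g^{z_k}_{s_{k+1}}/g^{z_k}_{s_k}$. Since $g^{z_k}_{s_{k+1}}\ge g^{z_{k+1}}_{s_{k+1}}$, this product is at least $e^{\psi_{z_n}(X)}/h_0\ge e^{R(AX)}/h_0$.

## 5 Bias Reduction at Every Noise Level

From now on the measurement is Gaussian. We combine implicit guidance with a logarithmic version of the STSL potential, evaluated at the shifted point:

$$h^{\rm sp}=h^{\rm imp}e^{-U},\qquad U_s(\theta)=\tfrac12\log\det\big(I+\alpha A\Sigma_s(\xi)A^\top\big). \tag{8}$$

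Because $\mathcal L\Sigma=-\Sigma^2$, the decay of $U$ cancels (7) exactly. Like STSL, this sampler uses two derivatives of the denoiser.

By Theorem 1, a two-sided bound requires some assumption on the prior. For a symmetric tensor, let $\|T\|_*=\max_i\sum_{j,k,\dots}|T_{ijk\dots}|$. Call $\rho_*$ *$(K,\Gamma)$-local* if there is a measurable function $v_s>0$ such that, for all $s$ and $\theta$,

$$\Sigma_s(\theta)\succeq v_sI,\qquad \|\Sigma_s(\theta)\|_*\le Kv_s,\qquad \int_0^\infty\sup_\theta\Big(\frac{\|\kappa_3\|_*^2}{v_s^2}+\frac{\|\kappa_4\|_*}{v_s}\Big)ds\le\Gamma.$$

Let $P$ be the orthogonal projection onto the row space of $A$, and put $\operatorname{lev}(A)=\sum_iP_{ii}^2$. This equals $m^2/d$ for $m$ rows of a Hadamard matrix, and for averages over a partition into $m$ equal blocks.

**Theorem 4.** *Let $\rho_*$ be $(K,\Gamma)$-local and put $\delta=K\Gamma\operatorname{lev}(A)$. For every $y\in\mathbb R^m$ and every $\alpha>0$,*

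$$\sup_x\Big|\log\frac{d\nu^{\rm sp}}{d\mu}(x)\Big|\le5\delta,\qquad \operatorname{TV}(\nu^{\rm imp},\mu)\le3\sqrt\delta.$$

*With killing as in Lemma 1(iii), the sampler of $h^{\rm sp}$ returns an exact posterior sample with probability at least $e^{-5\delta}$.*

The next result gives examples and lower bounds. In it, TMPD means (3) with $\nabla\log h$ replaced by $\Sigma A^\top(A\Sigma A^\top+\alpha^{-1}I)^{-1}(y-A\hat x)$.

**Proposition 1.**

*(i) Fix $\sigma>0$ and a Markov chain on a finite subset of $\mathbb R$ with positive transition probabilities. Let $\pi$ be the law of its first $d$ steps. Then $\pi*\mathcal N(0,\sigma^2I)$ is $(K,\Gamma)$-local, with $K$ and $\Gamma$ independent of $d$.*

*(ii) Let the coordinates of $X$ be independent with law $\frac12\mathcal N(1,1)+\frac12\mathcal N(-1,1)$. Let $d=mn$, and let the rows of $A$ be the unit-normalized indicators of $m$ disjoint blocks of size $n$. For $\alpha=1$ and $y=0$, as $n\to\infty$ and uniformly in $m$,*

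$$\sup_x\Big|\log\frac{d\nu^{\rm sp}}{d\mu}(x)\Big|\ge\Big(\frac1{36}-o(1)\Big)\operatorname{lev}(A).$$

*(iii) Let the coordinates be independent with law $\frac13\mathcal N(1,1)+\frac23\mathcal N(-1,1)$, and let $A=d^{-1/2}(1,\dots,1)$. For DPS, for STSL with $\vartheta=\alpha$, and for TMPD, $\sup_{\alpha,y}\operatorname{TV}(\nu,\mu)\to1$ as $d\to\infty$.*

The proofs are in Appendices D and E.

**Discussion of Theorem 4.** For the priors in (i), which have exponentially many modes when $\sigma$ is small, both new samplers are asymptotically exact for $m=o(\sqrt d)$ delocalized measurements. This includes the hard-constraint regime $\alpha\to\infty$ and observations of arbitrarily small likelihood. In example (iii), whose bad cases are strong and nearly linear tilts, the error of $\nu^{\rm sp}$ is $O(1/d)$. We know of no earlier guidance rule with such a uniform guarantee for multimodal priors.

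All results assume exact scores and continuous time. Locality excludes priors supported on lower-dimensional sets, and $\operatorname{lev}(A)$ is not small for inpainting. We report no experiments.

## A Proof of Lemma 1

By Itô's formula,

$$D_s:=\frac{h_s(\theta_s)}{h_0}\exp\int_0^sc_r(\theta_r)\,dr \tag{9}$$

is the stochastic exponential of $\int\nabla\log h\cdot dW$ under $\mathbb P$. As a positive local martingale, it has a limit $D_\infty$.

Let $\mathbb Q$ be the law of (3), and $\zeta$ its explosion time. Girsanov's theorem, localized at exit times from balls, gives $\mathbb Q(E,\zeta>u)=\mathbb E[D_u1_E]$ for $E\in\mathcal F_s$ and $u\ge s$. Letting $u\to\infty$ and using Fatou's lemma,

$$\mathbb Q(E,\zeta=\infty)\ge\mathbb E[D_\infty1_E].$$

This extends to $E\in\mathcal F_\infty$ by the monotone class theorem. If $D$ is uniformly integrable, then $\mathbb ED_\infty=1$, and therefore $\mathbb Q=D_\infty\mathbb P$.

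Under $\mathbb P$ the output is $X$. In (i), $D_\infty\ge e^{R(AX)}e^{\int\underline c}/h_0$, which gives the claim. In (ii), $D_s$ is at most a constant times $h_s(\theta_s)$, so it is uniformly integrable. Conditioning $D_\infty$ on $X$ gives (5). In (iii), the probability of $E$ together with survival to time $u$ is $\mathbb E[h_u(\theta_u)1_E]\,e^{\int_0^u\underline c}/h_0$. Let $u\to\infty$ and extend to $\mathcal F_\infty$ as before. ∎

## B Proof of Theorem 1

Let $p_s(\theta)$ be the vector of weights of $A_\#\rho_{s,\theta}$. Since $\mathcal Lp=0$,

$$c=-\frac1{2H(p)}\sum_{k=1}^dD^2H(p)[\partial_kp,\partial_kp]. \tag{10}$$

This gives (a)⇒(b) for both signs. Since $h$ is bounded, Lemma 1 gives (b)⇒(c). Since $Z=\int e^Rd\eta$, (c) implies (d). We prove (d)⇒(a) in three steps.

### B.1 Step 1: Uniform integrability

We use a standard exponential estimate from the theory of BMO martingales (cf. Kazamaki, 1994). Fix $\eta$. On the simplex over its support, $\gamma=\nabla\log H$ satisfies $|\gamma|\le b$ for some $b$. On any instance with marginal $\eta$, the drift in (3) is bounded, so $D$ is a martingale. Under $\mathbb Q$,

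$$dp=N(dW+N^\top\gamma\,ds),\qquad N=D_\theta p.$$

Put $\beta=1+b^2/2$. The drift of $e^{\beta|p|^2}$ is

$$e^{\beta|p|^2}\Big(\beta\|N\|_F^2+2\beta^2|N^\top p|^2+2\beta\,N^\top p\cdot N^\top\gamma\Big)\ge e^{\beta|p|^2}\Big(\beta\|N\|_F^2-\tfrac12|N^\top\gamma|^2\Big)\ge\|N\|_F^2.$$

As $|p|\le1$, we get $\mathbb E_{\mathbb Q}\int_0^\infty\|N\|_F^2\,ds\le e^\beta$. Hence

$$\mathbb E[D_s\log D_s]=\tfrac12\mathbb E_{\mathbb Q}\int_0^s|N^\top\gamma|^2\,dr\le\tfrac12b^2e^\beta.$$

The variables $D_s$, over all $s\le\infty$ and all instances with marginal $\eta$, are therefore uniformly integrable. By Fatou's lemma, so are their almost sure limits.

### B.2 Step 2: An unmeasured coordinate

Suppose $H$ is not concave (respectively, not convex). Then there are measures $\eta_\pm$ such that

$$f(u)=H\Big(\frac{1+u}2\eta_++\frac{1-u}2\eta_-\Big)$$

has $f''>0$ (respectively, $f''<0$) on all of $[-1,1]$. Put $\eta=(\eta_++\eta_-)/2$. On $\mathbb R^m\times\mathbb R$, let $A$ be the projection onto the first factor, and take

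$$\rho_*=\frac{1-\varepsilon}2\big(\eta_+\otimes\delta_L+\eta_-\otimes\delta_{-L}\big)+\varepsilon\,\eta\otimes\delta_0.$$

The marginal is $\eta$ for all $L$ and $\varepsilon$. The event $E=\{x_{m+1}=0\}$ is independent of $AX$, so $\mu(E)=\varepsilon$.

Write $X=(X',LJ)$ with $J\in\{0,\pm1\}$. By Brownian scaling, all values of $L$ can be realized on one probability space:

$$\theta_{r/L^2}=\big(rX'/L^2+B'_r/L,\ w_r/L\big),\qquad w_r=rJ+B_r.$$

Fix $T$ and let $L\to\infty$. Almost surely and uniformly in $r\le T$, the likelihood of the atom $(z,Lj)$ is $(1+o(1))e^{jw_r-rj^2/2}$. Hence $p$ tends to $\eta+u(r,w_r)(\eta_+-\eta_-)/2$, where

$$u(r,w)=\frac{(1-\varepsilon)\sinh w}{(1-\varepsilon)\cosh w+\varepsilon e^{r/2}}.$$

The derivative $\partial_kp(z)$ is the conditional covariance of $1_{X'=z}$ and $X_k$. It stays bounded for $k\le m$, while $L^{-1}\partial_{m+1}p\to\partial_wu\,(\eta_+-\eta_-)/2$. By (9) and (10), almost surely,

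$$D_{T/L^2}\to\bar D_T:=\frac{f(u(T,w_T))}{f(0)}\exp\Big(-\frac12\int_0^T\Big[\frac{f''(u)}{f(u)}(\partial_wu)^2\Big](r,w_r)\,dr\Big).$$

Let $E_T=\{|w_T|<T/2\}\in\mathcal F_{T/L^2}$. By Step 1,

$$\mathbb Q(E_T)=\mathbb E[D_{T/L^2}1_{E_T}]\to\mathbb E[\bar D_T1_{E_T}].$$

The probability $\mathbb P(E_T\triangle\{J=0\})$ does not depend on $L$ and tends to zero as $T\to\infty$. So, again by Step 1, $\mathbb Q(E_T)\to\nu(E)$ uniformly in $L$. Finally, the $\bar D_T$ are uniformly integrable, and on $\{J=0\}$ we have $w=B$ and $u(T,B_T)\to0$. Letting $T\to\infty$ gives

$$\lim_{L\to\infty}\frac{\nu(E)}{\mu(E)}=\mathbb E\exp\Big(-\frac12\int_0^\infty\Big[\frac{f''(u)}{f(u)}(\partial_wu)^2\Big](r,B_r)\,dr\Big). \tag{11}$$

### B.3 Step 3: Recurrence

As $\varepsilon\to0$, $\partial_wu\to\operatorname{sech}^2w$ pointwise. One-dimensional Brownian motion is recurrent, so $\int_0^\infty\operatorname{sech}^4B_r\,dr=\infty$ almost surely. By Fatou's lemma, $\int_0^\infty(\partial_wu)^2(r,B_r)\,dr\to\infty$ almost surely.

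The ratio $f''/f$ has one sign and is bounded away from zero. If $f''>0$, then (11) tends to $0$ by dominated convergence. If $f''<0$, it tends to $\infty$ by Fatou's lemma. In each case the corresponding version of (d) fails for $\eta$. ∎

## C Proofs of Theorems 2 and 3

### C.1 STSL

Let $q=\int|z|^2d\eta$. Then $H^{\rm STSL}_\vartheta=\Psi(\bar z,q)$, where

$$\Psi(z,q)=\exp\Big(R(z)+\frac\vartheta2|z|^2-\frac\vartheta2q\Big).$$

If $D^2R\succeq-\vartheta I$, then $\Psi$ is log-convex, hence convex. Both arguments are affine in $\eta$, so the rule is convex. For any prior, both arguments are annihilated by $\mathcal L$, so $c\le0$. Martingale convergence gives the terminal condition. Jensen's inequality gives $h_s\le\mathbb E[e^{R(AX)}\mid\mathcal F_s]$, so $h$ is uniformly integrable. Formula (5) now proves (ii).

Conversely, suppose $e^\top D^2R(z)e<-\vartheta$ for a unit vector $e$. For small $|u|$, consider the moments

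$$\bar z=z+ue,\qquad q=|z|^2+1+\frac{2u}\vartheta\big(\nabla R(z)+\vartheta z\big)\cdot e.$$

Since $q>|\bar z|^2$, they are realized along a segment of finitely supported measures. At $u=0$ we have $(\log H)'=0$ and $(\log H)''<0$. Thus $H$ is not convex, which completes (i).

For (iii) we use a decomposition in the spirit of Sturm and Zhang (2003). The case $C=0$ is immediate. Otherwise write $C=\sum_j\lambda_je_je_j^\top$ with orthonormal $e_j$, and put $t=\operatorname{tr}C$. Consider the sphere

$$|z-y|^2=|\bar z-y|^2+t.$$

The line $\bar z+ue_j$ meets it at two values of $u$ whose product is $-t$. The centered law on these two values has variance $t$. Mixing these laws with weights $\lambda_j/t$ gives a measure $\eta'$ on the sphere with mean $\bar z$ and covariance $C$. By convexity,

$$H(\bar z,C)\le\int e^Rd\eta'=e^{-\frac\alpha2(|\bar z-y|^2+t)}=H^{\rm STSL}_\alpha(\bar z,C).\qquad∎$$

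### C.2 Implicit guidance

**The fixed point.** Since $\Lambda_s$ is finite everywhere, its convex conjugate $\Lambda_s^*$ is lower semicontinuous and superlinear. So $R(Ax)+\theta\cdot x-\Lambda_s^*(x)$ has a maximizer $x^*$. The vector $\xi=\theta+A^\top\nabla R(Ax^*)$ lies in $\partial\Lambda_s^*(x^*)$. Hence $x^*=\hat x_s(\xi)$, and $\xi$ solves (6).

For two solutions, concavity gives $(\hat x(\xi_1)-\hat x(\xi_2))\cdot(\xi_1-\xi_2)\le0$. Then $\Sigma\succeq0$ annihilates $\xi_1-\xi_2$ along the segment joining them. So $\hat x(\xi_1)=\hat x(\xi_2)$, and $\xi_1=\xi_2$ by (6).

As $S,\Sigma\succeq0$, the matrix $I+S\Sigma$ is invertible. By the implicit function theorem $\xi$ is smooth, with

$$\Pi:=D_\theta\xi=(I+S\Sigma)^{-1}=I-G\Sigma.$$

From $G=S^{1/2}(I+S^{1/2}\Sigma S^{1/2})^{-1}S^{1/2}$ we obtain

$$G\succeq0,\qquad \Sigma^{1/2}G\Sigma^{1/2}\preceq I,\qquad G\Sigma G\preceq G. \tag{12}$$

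**The surrogate.** Put $z^*=Ax^*$. By Jensen's inequality,

$$\frac{g^z}{g^{z^*}}=\int e^{\psi_z-\psi_{z^*}}d\rho_{s,\xi}\ge e^{\psi_z(x^*)-R(Ax^*)}\ge1.$$

So $h^{\rm imp}=g^{z^*}$ is smooth. For each rational $z$ we have $\mathbb E[e^{R(AX)}\mid\mathcal F_s]\le h_s^{\rm imp}\le g_s^z$. Both bounds are uniformly integrable martingales, and $\inf_{z\in\mathbb Q^m}\psi_z(X)=R(AX)$. This gives uniform integrability and the terminal condition.

**The reaction term.** Let

$$F=\Lambda+\log h^{\rm imp}=\Lambda_s(\xi)+R(z^*)-\nabla R(z^*)\cdot z^*.$$

Differentiating and using (6), the terms involving derivatives of $z^*$ cancel. We are left with

$$\partial_sF=(\partial_s\Lambda)(\xi),\qquad \nabla F=\hat x(\xi),\qquad D^2F=\Sigma\Pi=\Sigma-\Sigma G\Sigma.$$

This proves (i), and with (12) the Jacobian bound. By (2), $\partial_sF+\frac12|\nabla F|^2=-\frac12\operatorname{tr}\Sigma$. Substituting in (4) gives (7), and Lemma 1(i) completes (ii).

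**The two-sided bound.** The Cramér–Rao and Brascamp–Lieb inequalities give

$$(k_++s)^{-1}I\preceq\Sigma\preceq(k_-+s)^{-1}I.$$

So $2c^{\rm imp}$ lies between $\operatorname{tr}(G\Sigma)/(k_++s)$ and $\operatorname{tr}(G\Sigma)/(k_-+s)$. Moreover, $\operatorname{tr}(G\Sigma)=m-\operatorname{tr}(I+\alpha A\Sigma A^\top)^{-1}$ is increasing in $\Sigma$. If $a_1,\dots,a_m$ are the eigenvalues of $\alpha AA^\top$, it follows that $c_{k_+}\le c^{\rm imp}\le c_{k_-}$, where

$$c_k(s)=\frac12\sum_j\frac{a_j}{(k+s)(k+s+a_j)},\qquad \int_0^\infty c_k\,ds=\frac12\sum_j\log\Big(1+\frac{a_j}k\Big).$$

By (5), $\log(d\nu/d\mu)$ takes values in an interval of length at most $\frac m2\log(k_+/k_-)$. The interval contains $0$, because both measures have mass one. ∎

## D Proof of Theorem 4

Here $S=\alpha A^\top A$ is constant and $G=A^\top(A\Sigma A^\top+\alpha^{-1}I)^{-1}A$. All cumulants are evaluated at $(s,\xi)$. Brackets denote contraction: $\kappa_3[G]_k=\sum_{ij}\kappa_{ijk}G_{ij}$ and $\kappa_4[G,M]=\sum_{ijkl}\kappa_{ijkl}G_{ij}M_{kl}$.

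### D.1 Step 1: The cancellation

Let $\tilde{\mathcal L}=\partial_s+\nabla F\cdot\nabla+\frac12\Delta$. Applying (4) to $\Phi=F-U$ gives

$$c^{\rm sp}=c^{\rm imp}+\tilde{\mathcal L}U-\tfrac12|\nabla U|^2.$$

Put $M=\Pi\Pi^\top-I=G\Sigma^2G-G\Sigma-\Sigma G$ and $b=\tilde{\mathcal L}(\xi-\theta)$. For smooth $\phi$, the chain rule gives

$$\tilde{\mathcal L}[\phi(s,\xi)]=\Big(\mathcal L\phi+b\cdot\nabla\phi+\tfrac12\operatorname{tr}(MD^2\phi)\Big)(s,\xi). \tag{13}$$

Apply $\tilde{\mathcal L}$ to $\xi-\theta=\alpha A^\top y-S\hat x(\xi)$ and use $\mathcal L\hat x=0$. This gives $b=-S(\Sigma b+\frac12\kappa_3[M])$, that is,

$$b=-\tfrac12G\kappa_3[M].$$

Now take $\phi=\frac12\log\det(I+S\Sigma)$, so that $U=\phi(s,\xi)$. Let $Y_{kl}=\operatorname{tr}(G\,\partial_k\Sigma\,G\,\partial_l\Sigma)$. This is a Gram matrix, so $Y\succeq0$. Using $\partial_lG=-G\,\partial_l\Sigma\,G$ and $\mathcal L\Sigma=-\Sigma^2$,

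$$\nabla\phi=\tfrac12\kappa_3[G],\qquad \operatorname{tr}(MD^2\phi)=\tfrac12\kappa_4[G,M]-\tfrac12\operatorname{tr}(MY),\qquad \mathcal L\phi=-c^{\rm imp}-\tfrac14\operatorname{tr}Y.$$

Substitute these in (13) and use $\nabla U=\Pi^\top\nabla\phi$. The term $c^{\rm imp}$ cancels, leaving

$$c^{\rm sp}=\tfrac14\kappa_4[G,M]-\tfrac14\kappa_3[G]\cdot G\kappa_3[M]-\tfrac14\operatorname{tr}(\Pi\Pi^\top Y)-\tfrac18\big|\Pi^\top\kappa_3[G]\big|^2. \tag{14}$$

### D.2 Step 2: Bounds independent of $\alpha$ and $y$

Write $v=v_s$, so that $vI\preceq\Sigma\preceq KvI$. Then $G\preceq P/v$. By (12), $G\Sigma^2G\preceq KvG$. Also $\Pi=\Sigma^{-1/2}(I-\Sigma^{1/2}G\Sigma^{1/2})\Sigma^{1/2}$, so $\|\Pi\|_{\rm op}^2\le K$.

Define

$$a_i=\sqrt{P_{ii}},\qquad a_i'=\frac1{Kv}\sum_j|\Sigma_{ij}|a_j,\qquad w_i=\max(a_i,a_i').$$

A symmetric nonnegative matrix with row sums at most one is a contraction on $\ell^4$. Hence $\sum_iw_i^4\le2\operatorname{lev}(A)$.

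An entry of a positive semidefinite matrix is bounded by the geometric mean of the corresponding diagonal entries. Therefore

$$|G_{ij}|\le a_ia_j/v,\qquad |(G\Sigma^2G)_{ij}|\le Ka_ia_j,\qquad |(G\Sigma)_{ij}|\le Ka_ia_j',$$

and so $|M_{ij}|\le3Kw_iw_j$. The AM–GM inequality for $w_iw_jw_kw_l$ now gives

$$|\kappa_4[G,M]|\le\frac{6K}v\|\kappa_4\|_*\operatorname{lev}(A).$$

Next put $t_k=\sum_{ij}|\kappa_{ijk}|w_iw_j$. By Cauchy–Schwarz and AM–GM,

$$|t|^2\le\|\kappa_3\|_*\sum_{ijk}|\kappa_{ijk}|w_i^2w_j^2\le2\|\kappa_3\|_*^2\operatorname{lev}(A).$$

The entrywise bounds give $|\kappa_3[G]_k|\le t_k/v$, $|\kappa_3[M]_k|\le3Kt_k$ and $Y_{kk}\le t_k^2/v^2$. So the last three terms of (14) are bounded in absolute value by $\frac34$, $\frac14$ and $\frac18$ times $K|t|^2/v^2$. With $\epsilon_s=\sup_\theta|c_s^{\rm sp}|$, we conclude that

$$\int_0^\infty\epsilon_s\,ds\le\frac94\delta,\qquad \int_0^\infty\sup_\theta\tfrac12|\nabla U_s|^2\,ds\le\frac\delta4. \tag{15}$$

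### D.3 Step 3: Conclusion

The estimator $\theta_s/s$ has error covariance $I/s$, so $\mathbb E\Sigma_s(\theta_s)\preceq I/s$ and $v_s\le1/s$. Thus $\Sigma_s\preceq(K/s)I$, and $U_s\to0$ uniformly. Hence $h^{\rm sp}$ is a surrogate. It is uniformly integrable, because $h^{\rm sp}\le h^{\rm imp}\le g^y=1$.

By (5) and (15), $\log(d\nu^{\rm sp}/d\mu)$ is within $\frac94\delta$ of $\log(Z/h_0)$. Both measures have mass one, so $|\log(Z/h_0)|\le\frac94\delta$. This proves the pointwise bound. Lemma 1(iii) with $\underline c=-\epsilon$ gives the survival probability.

The drifts of the two samplers differ by $\nabla U$. By (15), Girsanov's theorem and Pinsker's inequality, $\operatorname{TV}(\nu^{\rm imp},\nu^{\rm sp})\le\sqrt{\delta/8}$. Hence

$$\operatorname{TV}(\nu^{\rm imp},\mu)\le\min\big(1,\ 5\delta+\sqrt{\delta/8}\big)\le3\sqrt\delta.\qquad∎$$

## E Proof of Proposition 1

**(i)** Let $\tau=(1+s\sigma^2)^{-1}$, and let $\Lambda^\pi$ be the log-partition function of $\pi$. A Gaussian integral gives

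$$\Lambda_s(\theta)=\tfrac d2\log\tau+\tfrac12\sigma^2\tau|\theta|^2+\Lambda^\pi_{\tau s}(\tau\theta).$$

Hence $\Sigma=\sigma^2\tau I+\tau^2\kappa_2^\pi$ and $\kappa_j=\tau^j\kappa_j^\pi$ for $j\ge3$. Here $\kappa^\pi_j$ are the cumulants of $\pi$ reweighted by single-site factors.

Let $q$ be the transition matrix and $\gamma=\min q/\max q$. Any such reweighting is a Markov chain with kernels proportional to $q(u,u')\phi_i(u')$, for some probability vectors $\phi_i$. These kernels dominate $\gamma\phi_i$. So two groups of coordinates separated by a gap of length $n$ are within total variation $(1-\gamma)^n$ of being independent.

Joint cumulants of bounded variables are Lipschitz in total variation, and they vanish when the variables split into two independent groups. Among at most four indices, the largest gap is at least a third of their range. Summing over indices gives $\|\kappa_j^\pi\|_*\le C_0$ for $j=2,3,4$, uniformly in $d,s,\theta$. Take

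$$v_s=\sigma^2\tau,\qquad K=1+\frac{C_0}{\sigma^2},\qquad \Gamma=\int_0^\infty\Big(\frac{C_0^2\tau^4}{\sigma^4}+\frac{C_0\tau^3}{\sigma^2}\Big)ds<\infty.$$

**(ii)** Here $S=P$, $P\mathbf 1=\mathbf 1$, and $\hat x_i(\xi)=\tau\xi_i+\tau\tanh(\tau\xi_i)$. Fix $s>0$ and $B_s$, and take $\theta=sN\mathbf 1+B_s$. Then (6) gives $\xi=sN\mathbf 1/(1+\tau)+O(1)$ as $N\to\infty$. So $\kappa_3,\kappa_4\to0$, and $c^{\rm sp}\to0$ by (14).

By (15) and dominated convergence, the right side of (5) is continuous in $x$ and tends to $Z/h_0$ along $x=N\mathbf 1$. The supremum is therefore at least $|\log(Z/h_0)|$.

By symmetry $\xi_0(0)=0$, so $h_0=3^{-m/2}$. Let $g$ be a standard Gaussian variable. Writing $e^{-z^2/2}=\mathbb Ee^{igz}$ in each block,

$$Z^{1/m}=\mathbb E\Big[e^{-g^2/2}\cos^n\frac g{\sqrt n}\Big]=\mathbb E\Big[e^{-g^2}\Big(1-\frac{g^4}{12n}\Big)\Big]+O(n^{-2})=\frac1{\sqrt3}\Big(1-\frac1{36n}+O(n^{-2})\Big).$$

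Since $\operatorname{lev}(A)=m/n$, the claim follows.

**(iii)** First run DPS on one coordinate with the linear reward $tx$. Then $c=-t^2\Sigma^2/2$, and $h$ is uniformly integrable by Jensen's inequality. Formula (5) reads

$$\frac{d\nu_t}{d\mu_t}(x)=\mathbb Ee^{t(X-\mathbb EX)}\cdot\mathbb E\exp\Big(-\frac{t^2}2\int_0^\infty\Sigma_s(sx+B_s)^2ds\Big).$$

The second factor is even in $t$. If $\nu_t=\mu_t$ for all $t$, the first would be even too, and $X-\mathbb EX$ would be symmetric. It is not, so we may fix $t$ with $\nu_t\ne\mu_t$. Then $\operatorname{TV}(\nu_t^{\otimes d},\mu_t^{\otimes d})\to1$.

Now fix $d$, put $y=t\sqrt d/\alpha$, and let $\alpha\to0$. The posterior tends to $\mu_t^{\otimes d}$ in total variation. Let $\mathbb Q_0$ be the path law with guidance $t\Sigma\mathbf 1$, whose output law is $\nu_t^{\otimes d}$.

By (i), $\|\Sigma_s\|_*$ and $\|\kappa_3\|_*$ are $O(1/(1+s))$. So each of the three guidance drifts differs from $t\Sigma\mathbf 1$ by at most $C_d\,\alpha(1+|\hat x|)/(1+s)$. Under $\mathbb Q_0$ we have $d\hat x=t\Sigma^2\mathbf 1\,ds+\Sigma\,dW$, so $\hat x$ is bounded in $L^2$. By Girsanov's theorem, the relative entropy of $\mathbb Q_0$ with respect to each sampler's path law is $O(\alpha^2)$. Thus, for each sampler,

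$$\sup_{\alpha,y}\operatorname{TV}(\nu,\mu)\ge\operatorname{TV}(\nu_t^{\otimes d},\mu_t^{\otimes d})\to1.\qquad∎$$
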